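# A short proof of the Lezanski – Polyak – Lojasiewicz inequality and of the convergence of the gradient projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a real-analytic function on a compact real-analytic manifold without boundary. We work on a sublevel set in which every point has a global minimizer among its nearest stationary points. In this setting Balashov derived the Lezanski – Polyak – Lojasiewicz inequality from an error bound and estimated the rate of the gradient projection algorithm with a small constant step. We give a short proof of both results, including all the auxiliary facts. Apart from textbook material, it uses only Lojasiewicz's distance inequality. The descent estimate comes from comparing the projected point with a point of a geodesic, and it allows longer steps. If the Lipschitz constant of the gradient is taken on the convex hull of the manifold, our constant in the inequality is at least twice the original one and is sharp. If it is taken only on a tube around the manifold, the original constant can fail, and we give a valid one.

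**Keywords:** Lezanski – Polyak – Lojasiewicz inequality, error bound condition, proximal smoothness, gradient projection algorithm, geodesic

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $\mathbb R^n$. The distance from $x$ to a set $A$ is $\varrho(x,A)$, with $\varrho(x,\varnothing)=+\infty$, and $P_Ax$ is any point of a closed set $A$ nearest to $x$. Throughout, $f:\mathbb R^n\to\mathbb R$ is real-analytic and $S\subset\mathbb R^n$ is a compact real-analytic submanifold without boundary, of dimension between $1$ and $n-1$. Its tangent subspace at $x$ is $T_x$, and $g(x)=P_{T_x}f'(x)$.

We use the following theorem of Lojasiewicz [1]. If $h$ is real-analytic on an open set $U\subset\mathbb R^m$, its zero set $Z$ is nonempty, and $K\subset U$ is compact, then there are $C,\theta>0$ with
$$\varrho(u,Z)\leqslant C|h(u)|^\theta\qquad\forall\,u\in K.\tag{1}$$

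Consider the problem
$$\min_{x\in S}f(x).\tag{2}$$
Let $f_*$ be its value, $\Omega_0$ its set of solutions, and $\Omega=\{x\in S: g(x)=0\}\supset\Omega_0$ its set of stationary points. The *gradient projection algorithm (GPA)* with step $t>0$ is
$$x_0\in S,\qquad x_{k+1}=P_S\big(x_k-tg(x_k)\big).\tag{3}$$
Put $S_0=\{x\in S:f(x)\leqslant f(x_0)\}$. As in [2], both theorems below assume that
$$\varrho(x,\Omega_0)\leqslant\varrho(x,\Omega\setminus\Omega_0)\qquad\forall\,x\in S_0.\tag{4}$$

Under (4), Balashov [2, Theorem 1] obtained the *Lezanski – Polyak – Lojasiewicz (LPL)* inequality $\|g(x)\|^{2\alpha}\geqslant\nu(f(x)-f_*)$ on $S_0$ with $\nu^{-1}=\mu^2(\frac32L_1+\frac{L_0}R)$. Here $\alpha,\mu$ come from an error bound, $R$ is a constant of proximal smoothness of $S$, $L_1$ is a Lipschitz constant of $f'$, and $L_0=\max_{\Omega_0}\|f'\|$. He deduced an explicit rate for the GPA [2, Theorem 2]. The proof combines a geometric case analysis with three results quoted from other works: the error bound [3], the proximal smoothness of $S$ [4], and a descent estimate [5].

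We prove both theorems together with these three ingredients. The main simplification concerns the descent estimate. For hypersurfaces, Balashov, Polyak and Tremba [6, Lemma 1] obtain such an estimate by trapping $S$ between two balls and intersecting it with a normal segment. The version for general manifolds in [5], as quoted in [2], loses a factor $\pi/2$ in the constant of proximal smoothness. The argument of Boumal, Absil and Cartis [7, Lemma 4] leaves its constant unspecified. We observe that it suffices to exhibit *one* point of $S$ close to $x-tg(x)$, since the projection is at least as close. A geodesic supplies such a point in any codimension.

The individual tools are known. Inequality (6) below goes back to Federer [8]. For the curvature bound on geodesics see [9, Proposition 6.1], and for quadratic estimates of the exponential map see [10]. The splitting of $f(x_{k+1})-f(x_k)$ in Proposition 3 is that of [6, Lemma 1]. The computation (11), which replaces the case analysis of [2], occurs in another setting in [6, Example 4]; see also [11, Lemma 4.2] and, without constraints, [12]. We claim neither novelty nor any further shortening for that step. The gain lies in the complete argument from (1) to the rate of the GPA.

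One hypothesis needs care. The statement of [2, Theorem 1] takes $L_1$ on a tube around $S$, but its proof applies Taylor's estimate along chords of $S$, which may leave the tube. We treat both readings. With $L_1$ valid along the chords, as that proof requires, we obtain the theorem with a better constant. With $L_1$ valid only on the tube, the printed constant is false in general (Example 2), and we prove the inequality with another explicit constant.

## 1. Auxiliary facts

Lipschitz constants are taken to be positive. If $f'$ is $L_1$-Lipschitz on a segment $[x,y]$, Taylor's formula gives
$$f(y)\leqslant f(x)+(f'(x),y-x)+\frac{L_1}2\|y-x\|^2.\tag{5}$$

Near a point $a\in S$ the manifold is the graph of an analytic map over $T_a$. So a neighborhood of $a$ in $S$ has an analytic parametrization $\psi$ by an open ball $B\subset T_a$ centered at $0$, such that $\psi(0)=a$, the derivatives $\psi',\psi''$ are bounded, and $\|u-u'\|\leqslant\|\psi(u)-\psi(u')\|$. The range of $\psi'(u)$ is $T_{\psi(u)}$.

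**Proposition 1.** *There is $R>0$ such that*
$$(p,y-x)\leqslant\frac{\|p\|}{2R}\|y-x\|^2\qquad\forall\,x,y\in S,\ p\perp T_x.\tag{6}$$
*For every such $R$,*
$$\varrho(x+v,S)\leqslant\frac{\|v\|^2}{2R}\qquad\forall\,x\in S,\ v\in T_x.\tag{7}$$

**Proof.** If no $R$ satisfies (6), there are $x_k,y_k\in S$ and unit vectors $p_k\perp T_{x_k}$ with $(p_k,y_k-x_k)>k\|y_k-x_k\|^2$. Then $\|y_k-x_k\|<1/k$, so along a subsequence both points tend to some $a\in S$. Write $x_k=\psi(u_k)$ and $y_k=\psi(u_k')$. The linear term of Taylor's formula for $\psi$ at $u_k$ is orthogonal to $p_k$. Hence $(p_k,y_k-x_k)\leqslant C\|u_k'-u_k\|^2\leqslant C\|y_k-x_k\|^2$ with $C$ independent of $k$, a contradiction.

To prove (7), take the geodesic $\gamma$ of $S$ with $\gamma(0)=x$ and $\gamma'(0)=v$. It is defined on all of $\mathbb R$ because $S$ is compact, and it satisfies $\gamma''(s)\perp T_{\gamma(s)}$ and $\|\gamma'(s)\|=\|v\|$. Apply (6) to the points $\gamma(s)$, $\gamma(s+\tau)$ and the normal $p=\gamma''(s)$:
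$$\frac{\tau^2}2\|p\|^2\leqslant\frac{\|p\|}{2R}\,\tau^2\|v\|^2+o(\tau^2),\qquad\tau\to0.$$
Thus $\|\gamma''\|\leqslant\|v\|^2/R$, and so $\|\gamma(1)-x-v\|\leqslant\|v\|^2/(2R)$. $\square$

For a unit vector $p$, inequality (6) is the expanded form of $\|y-(x+Rp)\|^2\geqslant R^2$. It says that the open ball of radius $R$ centered at $x+Rp$ misses $S$. By Proposition 1, every $p\perp T_x$ is therefore a proximal normal, and the converse is Fermat's rule. So (6) is exactly the supporting-ball definition of *proximal smoothness with constant $R$* used in [2].

From now on $R$ is any number satisfying (6), and $V=\{z:\varrho(z,S)\leqslant R\}$. This is the closure of the tube $\{z: 0<\varrho(z,S)<R\}$ of [2], so Lipschitz constants on the two sets agree.

**Proposition 2.** *There are $\alpha\in(0,1]$ and $\mu>0$ such that*
$$\varrho(x,\Omega)\leqslant\mu\|g(x)\|^\alpha\qquad\forall\,x\in S.\tag{8}$$

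**Proof.** Otherwise there are $y_k\in S$ with $\varrho(y_k,\Omega)>k\|g(y_k)\|^{1/k}$. The left side is bounded, so $g(y_k)\to0$, and a subsequence of $\{y_k\}$ tends to some $a\in\Omega$. The function
$$h(u)=\|(f\circ\psi)'(u)\|^2=\|\psi'(u)^Tg(\psi(u))\|^2$$
is analytic on $B$, and its zero set is $\psi^{-1}(\Omega)\ni0$. Apply (1) on a smaller closed ball. Since $\psi'$ is bounded, we get $\varrho(x,\Omega)\leqslant C'\|g(x)\|^{2\theta}$ for $x\in S$ near $a$. This contradicts the choice of $y_k$ once $k\geqslant C'$, $1/k\leqslant2\theta$ and $\|g(y_k)\|\leqslant1$. $\square$

**Proposition 3.** *Let $f$ and $f'$ be Lipschitz on $V$ with constants $L$ and $L_1$, and let $0<t\leqslant1/(L_1+\frac LR)$. Then for $x\in S$ and $y=P_S(x-tg(x))$,*
$$f(x)-f(y)\geqslant q(t)\|g(x)\|^2,\qquad q(t)=t-\frac{t^2}2\Big(L_1+\frac LR\Big)\geqslant\frac t2.\tag{9}$$

**Proof.** Put $g=g(x)$ and $z=x-tg$. Since $\|z-y\|\leqslant\|z-x\|\leqslant tL\leqslant R$, the segments $[x,z]$ and $[z,y]$ lie in $V$. By (5), (7) and the equality $(f'(x),g)=\|g\|^2$,
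$$f(y)\leqslant f(z)+L\varrho(z,S)\leqslant f(x)-t\|g\|^2+\frac{L_1}2t^2\|g\|^2+\frac L{2R}t^2\|g\|^2.\qquad\square$$

The estimate used in [2] requires proximal smoothness with constant $\frac\pi2R$ and $t\leqslant1/(L_1+\frac{2L}R)$. It has the smaller coefficient $t-\frac{t^2}2(L_1+\frac{2L}R)$ in place of $q(t)$. Its hypotheses imply ours.

## 2. The LPL inequality and convergence of the GPA

**Theorem 1.** *Assume (4). Let $\alpha,\mu$ be any pair satisfying (8), and let $L_0=\max_{x\in\Omega_0}\|f'(x)\|$. Then*
$$\|g(x)\|^{2\alpha}\geqslant\nu\,(f(x)-f_*)\qquad\forall\,x\in S_0,\tag{10}$$
*where one may take:*

*(i) $\nu^{-1}=\frac{\mu^2}2\big(L_1+\frac{L_0}R\big)$, if $f'$ is $L_1$-Lipschitz on the convex hull of $S$;*

*(ii) $\nu^{-1}=\frac{\mu^2}2\max\big\{L_1+\frac{L_0}R,\ \frac{f(x_0)-f_*}{2R^2}\big\}$, if $f'$ is $L_1$-Lipschitz on $V$.*

**Proof.** Let $x\in S_0$, $x_*=P_{\Omega_0}x$ and $d=\|x-x_*\|$. By (4) and (8), $d=\varrho(x,\Omega)\leqslant\mu\|g(x)\|^\alpha$. Since $f'(x_*)\perp T_{x_*}$, inequalities (5) and (6) give
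$$f(x)-f_*\leqslant(f'(x_*),x-x_*)+\frac{L_1}2d^2\leqslant\frac12\Big(L_1+\frac{L_0}R\Big)d^2.\tag{11}$$
This proves (i).

In case (ii), if $d\leqslant2R$ then $[x_*,x]\subset V$ and (11) still holds. If $d>2R$, then $f(x)-f_*\leqslant(f(x_0)-f_*)\,d^2/(4R^2)$. $\square$

The constants $L$ and $L_1$ always exist, because $V$ and the convex hull of $S$ are compact.

**Theorem 2.** *Assume (4) and the conditions of Proposition 3. Take $\alpha,\nu$ from Theorem 1, and put $c=q(t)\nu^{1/\alpha}$ and $\varphi_k=f(x_k)-f_*$. Then the iterations (3) satisfy*
$$\varphi_{k+1}\leqslant\varphi_k-c\,\varphi_k^{1/\alpha},\tag{12}$$
*and $f(x_k)\to f_*$. More precisely,*
$$\varphi_k\leqslant(1-c)^k\varphi_0\quad\text{if }\alpha=1,\qquad\qquad\varphi_k\leqslant\frac{\varphi_0}{(1+bc\varphi_0^bk)^{1/b}}\quad\text{if }b=\frac1\alpha-1>0.$$

**Proof.** By (9) the values $f(x_k)$ do not increase, so $x_k\in S_0$. Then (9) and (10) give $\varphi_k-\varphi_{k+1}\geqslant q(t)(\nu\varphi_k)^{1/\alpha}$, which is (12).

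We may assume $\varphi_0>0$. If $\alpha=1$, then $\varphi_1\geqslant0$ forces $c\leqslant1$, and we iterate (12). If $b>0$, we argue as in [13, Chapter 2, Lemma 6]. As long as $\varphi_{k+1}>0$, Bernoulli's inequality gives
$$\varphi_{k+1}^{-b}\geqslant\varphi_k^{-b}(1-c\varphi_k^b)^{-b}\geqslant\varphi_k^{-b}+bc,$$
and it remains to sum over $k$. $\square$

With $\beta=2\alpha$, inequality (12) is Formula (8) of [2], with a larger $q(t)$ and a wider range of steps.

The proofs are now complete. The two examples below concern only the value of $\nu$.

**Example 1 (the constant in (i) is sharp).** Let $S$ be the sphere $\|x\|=R$. Fix $x_*\in S$, $L_1>0$ and $L_0\geqslant0$, put $M=L_1+L_0/R$, and let
$$f(x)=\frac{L_1}2\|x-x_*\|^2-\frac{L_0}R(x_*,x-x_*).$$
If $\omega$ is the angle between $x\in S$ and $x_*$, then $f(x)=MR^2(1-\cos\omega)$ and $\|g(x)\|=MR\sin\omega$. Hence $\Omega=\{\pm x_*\}$, and (8) holds with $\alpha=1$, $\mu=\sqrt2/M$. For $x_0\perp x_*$ condition (4) holds, and (10) with the constant from (i) is an equality at $x_0$.

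**Example 2 (the tube does not suffice for the constant of [2]).** For even $N$ let
$$S=\{(w,w^N):|w|=1\}\subset\mathbb C^2=\mathbb R^4.$$
Near $S$ put $\zeta=w(z/w^N)^{1/N}$, using the principal root. Locally $\zeta$ is a branch of $z^{1/N}$. Let
$$F(w,z)=N(1-\operatorname{Re}\zeta)+\tfrac12(|z|^2-1).$$
On $S$ we have $F'=(0,\,z(1-\bar w))$ and $\|F''\|\leqslant2$.

To obtain a polynomial $f$ on $\mathbb R^4$, replace $\zeta$ in $F$ by
$$w\Big(1+\frac uN+\frac{1-N}{2N^2}u^2\Big),\qquad u=z\bar w^N(1+s+s^2)^N-1,\quad s=1-|w|^2.$$
Since $\bar w(1+s+s^2)=(1-s^3)/w$, the binomial series gives $f-F=O(\varrho(\cdot,S)^3)$. So $f$ and $F$ agree on $S$ together with their first two derivatives. In particular, $f'$ is $\sqrt5$-Lipschitz on $S$ and $\|f''\|\leqslant2$ there.

For all small $R$, inequality (6) holds and $f'$ is $3$-Lipschitz on $V$. Indeed, otherwise the pairs violating this bound would accumulate, as $R\to0$, at a pair of points of $S$. Distinct limit points contradict the bound $\sqrt5$, and equal ones contradict the bound on $f''$.

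For $w=e^{i\omega}$ we have, on $S$,
$$f=N(1-\cos\omega),\qquad\|g\|=\frac{N|\sin\omega|}{\sqrt{1+N^2}}<1.$$
Thus $\Omega=\{(\pm1,1)\}$, $\Omega_0=\{(1,1)\}$ and $L_0=0$. For $x_0=(i,i^N)$ the set $S_0$ is given by $\operatorname{Re}w\geqslant0$, so (4) holds.

Clearly $\varrho(x,\Omega)\leqslant\sqrt6$ on $S$. Measuring along the curve also gives
$$\varrho(x,\Omega)\leqslant\frac\pi2\sqrt{1+N^2}\,|\sin\omega|\leqslant\pi N\|g(x)\|.$$
Hence (8) holds with $\alpha=\frac13$ and $\mu=(6\pi N)^{1/3}$. Inequality (10) at $x_0$, with $\nu^{-1}=\mu^2(\frac32L_1+\frac{L_0}R)$ and $L_1=3$, would give $N\leqslant\frac92(6\pi N)^{2/3}$. This is false for large $N$.

The numbers $R,\alpha,\mu$ in this example are admissible in [2, Theorem 1], which does not require them to be optimal.
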